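\documentclass[a4paper,fleqn,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\N}{\mathbf{N}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\RP}{\mathbf{RP}}
\newcommand{\CP}{\mathbf{CP}}
\newcommand{\GL}{\mathbf{GL}}
\newcommand{\SL}{\mathbf{SL}}
\newcommand{\PGL}{\mathbf{PGL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sk}{\mathfrak{S}_k}
\newcommand{\Ty}{\mathsf{t}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\Newt}{Newt}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Proj}{Proj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
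\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{K\"ahler--Einstein Metrics on Projective Shape Spaces\\ with Many Landmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tyler regular projective shapes of $k$ landmarks in $\RP^d$ form a manifold which lies in the real locus of a Fano variety, the invariant theory quotient of $(\CP^d)^k$ by the projective linear group.
We prove that this variety is K-stable, and carries a unique K\"ahler--Einstein metric, whenever $d\geq2$ and $k\geq 10(d+1)^3\log(d+1)$.
The same holds for $d=1$, $k\geq5$, and in the cases related to these by Gale duality.
In this range, projective shapes thus have a canonical Riemannian metric, which plays the role of Kendall's metric for planar similarity shapes.
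It involves no choice of frame or pre-shape, is invariant under relabeling, and is complete if $k$ and $d+1$ are relatively prime.
The proof derives from relabeling symmetry an exponential bound for volumes in configuration space, and shows by Tyler standardization that only a polynomial factor is lost in the quotient.
For each $d\geq2$, finitely many values of $k$ remain open.
\end{abstract}

\section{Introduction}

An uncalibrated camera determines a configuration of $k$ landmarks in $\RP^d$ only up to a projective transformation, and what remains is called its projective shape.
Statistical analysis of such shapes requires a manifold on which they lie and a Riemannian metric with which to compare them.
Hotz, Kelma and Kent \cite{HKK} showed that the space of all projective shapes is not Hausdorff, even after discarding those with non-trivial isotropy.
They also showed that the Tyler regular shapes of Kent and Mardia \cite{KM} do form a Hausdorff manifold $\Ty_d^k$, closed under relabeling, and they gave it a metric by standardizing configurations.

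For other kinds of shape the choice of metric is hardly in question.
Planar similarity shapes form $\CP^{k-2}$ with the Fubini--Study metric \cite{Ken}, and affine shapes of full rank form the real locus of a complex Grassmannian \cite{GT}.
Both complex manifolds are homogeneous, whereas the complexified projective shape space has in general no continuous symmetries.
However, the two classical metrics can be described without homogeneity: up to scale and automorphisms, they are the only K\"ahler metrics of constant positive Ricci curvature.

This suggests asking for a metric on $\Ty_d^k$ with the following properties:
\begin{enumerate}[label=(\alph*)]
\item it is the unique solution of an equation on the complexified shape space, which refers to no frame, pre-shape or embedding;
\item the same equation yields the customary metrics for planar similarity shapes and affine shapes;
\item it is invariant under relabeling of the landmarks;
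\item it is complete, at least when $k$ and $d+1$ are relatively prime.
\end{enumerate}
The complexified shape space is the classical moduli space $M_d^k$ of ordered point sets in $\CP^d$ \cite{DO}, and the equation is the K\"ahler--Einstein equation.
Since $M_d^k$ is a Fano variety, this equation need not have a solution.
To our knowledge, its solvability has not been established in the literature for any $d\geq2$ with $k\geq d+4$.

The purpose of this article is to solve it in every dimension $d$ for all but finitely many $k$.
Let $k\geq d+3$, $(d,k)\neq(1,4)$ and $r_0=\min\{d+1,\,k-d-1\}$, and assume that
\begin{equation}\label{range}
r_0=2\qquad\mbox{or}\qquad k\geq 10\,r_0^3\log r_0 .
\end{equation}
We prove that $M_d^k$ is then K-stable, that it has exactly one K\"ahler--Einstein metric, and that the restriction of this metric to $\Ty_d^k$ has properties (a)--(d) (Theorem~\ref{main}).
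For instance, this covers $k\geq297$ landmarks in the plane and $k\geq888$ landmarks in space.
The case $r_0=2$, which essentially concerns landmarks on a line, is much easier and is obtained along the way.
The substance of the result lies in the second alternative of \eqref{range}, where the usual criterion by the $\alpha$-invariant can fail.

After fixing notation in Section~\ref{notation}, we look at four landmarks on a line in Section~\ref{case14} and at earlier work in Section~\ref{approaches}.
Section~\ref{complex} collects the properties of $M_d^k$ that we need.
K-stability can be tested on divisors which are invariant under relabeling, and in Section~\ref{divisors} we attach to each of them a convex set which has to avoid one particular lattice point.
In Section~\ref{volumes} we deduce that the proportion of polynomials vanishing to the critical order along the divisor is exponentially small in $k$.
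In Section~\ref{quotient} we show that passing to invariant polynomials changes this proportion by at most a power of $k$, after a slight change of degree.
The two estimates are combined in Section~\ref{metric}.

\section{Preliminaries and notation}\label{notation}

Throughout, $d\geq1$ and $k\geq d+3$, logarithms are natural, and
\begin{equation*}
r=d+1,\qquad N=kd,\qquad g=r^2-1,\qquad n=N-g=d(k-d-2).
\end{equation*}
The complex configuration space $X=(\CP^d)^k$ has dimension $N$.
As in \cite{HKK}, a configuration $p\in X$ is represented by a $k\times r$ matrix $P$ with non-zero rows $P_{i\cdot}$.
The group $G=\PGL_r(\C)$, of dimension $g$, acts from the right, and the symmetric group $\Sk$ permutes the rows.

The polynomial ring $R=\C[x_{ia}:1\leq i\leq k,\ 1\leq a\leq r]$ in the matrix entries is graded by the degrees in the $k$ rows.
For $m\in\N^k$, its piece $R_m$ is the space of sections of $\mathcal O_X(m)$.
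We write $\one=(1,\dots,1)$ and $H=\mathcal O_X(\one)$, so $-K_X=rH$, and we call the elements of $R_\one$ \emph{multilinear}.
For a set $I$ of $r$ rows, the corresponding minor $[I]\in R$ is called a \emph{bracket}.

Three open subsets of $X$ will be used:
\begin{itemize}
\item[$X^\circ$,] the configurations in \emph{general position}, at which no bracket vanishes;
\item[$X^s$,] the \emph{Tyler regular} configurations, for which every $j$-dimensional linear subspace of $\C^r$ with $1\leq j\leq d$ contains fewer than $jk/r$ rows;
\item[$X^{ss}$,] the configurations for which every such subspace contains at most $jk/r$ rows.
\end{itemize}
We have $X^\circ\subseteq X^s\subseteq X^{ss}$, and the last two sets are the stable and semistable loci of geometric invariant theory \cite{MFK,DO}.
There is thus a good quotient
\begin{equation*}
\pi:X^{ss}\to M=M_d^k=\Proj\bigoplus_{q\geq0}R_{qr\one}^{\SL_r}
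\end{equation*}
onto a normal projective variety of dimension $n$.
Tyler regular configurations are not splittable and hence have trivial isotropy; the proof in \cite[Section~5]{HKK} is valid over $\C$.
So $X^s$ is a principal $G$-bundle over a smooth open subset $M^s\subseteq M$.
We put $M^\circ=\pi(X^\circ)$.
Mapping the first $r+1$ landmarks to a fixed frame shows that $X^\circ\cong G\times M^\circ$.
The manifold $\Ty_d^k$ is the quotient of the set of real points of $X^s$ by $\PGL_r(\R)$.

A configuration is \emph{Tyler standardized} if $\sum_i P_{i\cdot}^*P_{i\cdot}/|P_{i\cdot}|^2=\frac kr\mathbf I_r$.
By the theorem of Kempf and Ness \cite{KN}, every orbit in $X^s$ contains such a configuration, unique up to the unitary group, and it satisfies
\begin{equation}\label{KN}
\prod_i|P_{i\cdot}B|\geq\prod_i|P_{i\cdot}|\qquad\mbox{for all }B\in\SL_r(\C).
\end{equation}
Let $\omega\in c_1(H)$ be the product Fubini--Study form on $X$.
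There is a K\"ahler form $\omega_T$ on $M^s$ such that, at each standardized configuration, $d\pi$ is an isometry on the orthogonal complement of the orbit.
The form $r\omega_T$ is the curvature form of a Hermitian metric on the line bundle to which $rH$ descends \cite{GS}.

Finally, we recall a criterion for the existence of K\"ahler--Einstein metrics.
Let $Y$ be a Fano variety with klt singularities, and let $E$ be a prime divisor over $Y$, i.e.\ on a normal variety $Y'$ with a proper birational morphism to $Y$.
The image of $E$ in $Y$ is its \emph{center}.
One puts
\begin{equation*}
A(E)=1+\ord_E(K_{Y'/Y}),\qquad
\theta_E(t)=\frac{\vol(-K_Y-tE)}{\vol(-K_Y)},\qquad
S(E)=\int_0^\infty\theta_E(t)\,dt .
\end{equation*}
Thus $\theta_E(t)$ is the limiting proportion, by dimension, of those sections of $-qK_Y$ which vanish to order at least $qt$ along $E$.
The function $\theta_E$ is continuous, non-increasing and eventually zero, and it is log-concave where it is positive \cite{LM}.

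\begin{theorem}[\cite{Zhu,LXZ,BBEGZ}]\label{criterion}
Let $Y$ be a complex Fano variety with klt singularities and $\Aut^0(Y)$ trivial, and let a finite group act on $Y$.
If $S(E)<A(E)$ for every invariant prime divisor $E$ over $Y$, then $Y$ is K-stable and has exactly one K\"ahler--Einstein metric $\omega_{KE}$ with $\Ric\omega_{KE}=\omega_{KE}$.
\end{theorem}

Here K-polystability is \cite[Corollary~4.14]{Zhu}, and it amounts to K-stability because $\Aut^0(Y)$ is trivial.
Existence is \cite[Theorem~1.6]{LXZ} and uniqueness is \cite[Theorem~5.1]{BBEGZ}.
If $Y$ is singular, the metric is understood in the sense of \cite{BBEGZ}: it has bounded local potentials and is smooth on the regular locus.

\section{The case $d=1$, $k=4$}\label{case14}

The smallest case can be solved by hand.
The cross ratio
\begin{equation*}
\rho=\frac{(x_1-x_2)(x_3-x_4)}{(x_1-x_3)(x_2-x_4)}
\end{equation*}
identifies $M_1^4$ with $\CP^1$, and $\Ty_1^4$ with the circle $\RP^1$ minus the points $0,1,\infty$.
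The K\"ahler--Einstein metrics on $\CP^1$ are the round ones of curvature $1$.

Relabeling acts through the maps $\rho\mapsto1-\rho$ and $\rho\mapsto1/\rho$.
In the coordinate $w=(\rho-\zeta)/(\rho-\bar\zeta)$ with $\zeta=e^{i\pi/3}$, these generate a dihedral group of rotations, which leaves exactly one of the round metrics invariant.
On the real shapes it is
\begin{equation*}
ds=\frac{\sqrt3\,|d\rho|}{\rho^2-\rho+1},
\end{equation*}
so $\Ty_1^4$ consists of three arcs of length $2\pi/3$ on a great circle.

For comparison, a standardized real configuration consists of two orthogonal pairs of lines.
For lines at angles $0,\varphi,\pi/2,\varphi+\pi/2$ one has $\rho=\sin^2\varphi$.
On $(0,1)$, the metric of \cite{KM,HKK} is therefore proportional to $|d\rho|/\sqrt{\rho(1-\rho)}$.
So the two metrics differ already here.

This is the only case in which $M_d^k$ has continuous symmetries, and \emph{from now on we assume $(d,k)\neq(1,4)$}.

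\section{Previous approaches}\label{approaches}

Mardia and Patrangenaru \cite{MP} use the first $d+2$ landmarks as a frame and obtain the product metric on $(\RP^d)^{k-d-2}$, which depends on the labeling.
The metric of \cite[Section~8]{HKK} is instead inherited from the standardized configurations of \cite{KM}.
Up to a constant factor it is the restriction of $\omega_T$ to the real shapes.
Futaki \cite{Fut} computed the Ricci curvature of such quotient metrics.
Even if the manifold one starts from is K\"ahler--Einstein, the variation of the volume of the orbits enters as an error term.

Franzen, Reineke and Sabatini \cite{FRS} showed that $M_d^k$ is a Fano manifold if $k$ and $d+1$ are relatively prime, as part of a result on moduli of quiver representations.
The blow-up of $\CP^2$ in a point is another of their examples, and it has no K\"ahler--Einstein metric.
So existence cannot follow from the quotient construction alone.
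It is known for $M_1^5$, the quintic del Pezzo surface \cite{Tian90}, and for $M_1^6$, the Segre cubic \cite{LX}.
In related directions, K-stability of moduli spaces of rank two bundles on curves is treated in \cite{Bun}, also by means of a finite symmetry group.
Log canonical thresholds on the semistable locus of powers of a Fano manifold are studied in \cite{ABS}, with the different aim of constructing the metric on that manifold itself.

The standard way to exploit a large finite symmetry group is Tian's criterion $\alpha_{\Sk}(M)>n/(n+1)$, see \cite{Tian87} and \cite[Corollary~1.3]{Zhu}.
It does not suffice for our purpose.

\begin{example}
Let $d\geq2$ and let $r$ divide $k$.
Sum the products $[I_1]^2\cdots[I_{k/r}]^2$ over all partitions of the rows into sets of size $r$.
The result is a non-zero element of $R_{2\cdot\one}$ which is invariant under $\SL_r$ and $\Sk$.
Since $-K_M$ corresponds to the degree $r\one$ (Proposition~\ref{Fano}), we get $\alpha_{\Sk}(M)\leq2/r<n/(n+1)$, however large $k$ is.
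\end{example}

We therefore estimate $S(E)$ itself.
Bounding singularities by degeneration to monomial ideals is a technique of de Fernex, Ein and Musta\c{t}\u{a} \cite{dFEM}, and the convex sets below are of Newton--Okounkov type \cite{LM,KK}.
Proposition~\ref{forbidden} may be seen as an algebraic relative of Berman's refinement of the Moser--Trudinger inequality on homogeneous varieties \cite{Ber}.
Our contribution lies in the two volume estimates, Propositions~\ref{growth} and~\ref{transfer}.

\section{The complexified shape space}\label{complex}

The following facts are largely known, but we need them without assuming that $k$ and $r$ are relatively prime.

\begin{proposition}\label{Fano}
$M$ is a Fano variety with canonical singularities, $M\setminus M^s$ has codimension at least two, and $H^0(M,-qK_M)=R_{qr\one}^{\SL_r}$ for all $q\geq0$.
Moreover, $\Aut^0(M)$ is trivial.
\end{proposition}

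\begin{proof}
The configurations for which the rows in a given set $I$ have rank at most $j$, where $j<|I|$ and $j\leq d$, form a subvariety of codimension $(|I|-j)(r-j)$.
This equals one only if $j=d$ and $|I|=r$.
But then $|I|\geq jk/r$ forces $(d,k)=(1,4)$.
So $X\setminus X^s$ has codimension at least two.
The same follows for $M\setminus M^s$, because the preimage of a divisor in the normal variety $M$ contains a divisor.

The isotropy group of a configuration in $\GL_r(\C)$ is the group of units of an algebra, so it is connected.
At a point of $X^{ss}$, its image in $G$ acts trivially on the fiber of a power of $-K_X$, and hence on the fiber of $-K_X$.
By Kempf's descent lemma \cite[Th\'eor\`eme~2.3]{DN}, $-K_X$ descends to an ample line bundle on $M$.
On $M^s$ this bundle is $-K_M$, since the adjoint representation of $G$ has trivial determinant.
By the codimension bounds it is $-K_M$ everywhere, and its powers have the stated sections.
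Now $M$ has rational singularities \cite{Bou} and $K_M$ is Cartier, so the singularities are canonical.

Each bracket $[I]$ defines a prime divisor $D_I$ on $M$.
It is the only member of its linear system, because the invariants of the same multidegree as $[I]$ are its scalar multiples.
The connected linear algebraic group $\Aut^0(M)$ preserves linear equivalence classes, so it preserves each $D_I$.
Consider a cross ratio
\begin{equation*}
f=\frac{[J,i_1,i_2]\,[J,i_3,i_4]}{[J,i_1,i_3]\,[J,i_2,i_4]},\qquad |J|=r-2 .
\end{equation*}
By the three-term Pl\"ucker relation, $1-f$ is also a ratio of products of brackets.
An element of $\Aut^0(M)$ therefore multiplies both $f$ and $1-f$ by constants, and these constants have to be $1$.
The cross ratios include the inhomogeneous coordinates of the landmarks with respect to a frame, so they separate the points of $M^\circ$.
Hence $\Aut^0(M)$ is trivial.
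\end{proof}

\begin{lemma}\label{real}
The map $\pi$ identifies $\Ty_d^k$ with the fixed locus of complex conjugation on $M^s$.
\end{lemma}

\begin{proof}
If $h\in G$ maps one real configuration in $X^s$ to another, then so does $\bar h$.
As the action is free, $h$ is real.
Conversely, suppose that the orbit of $p\in X^s$ is preserved by conjugation.
Then some antiprojective transformation of $\CP^d$ fixes all landmarks of $p$, and by freeness it is an involution.
An antiprojective involution with a fixed point is conjugate to complex conjugation, so the orbit contains a real configuration.
Thus $\pi$ induces a surjective submersion on real points whose fibers are the real orbits.
\end{proof}

\section{Invariant divisors}\label{divisors}

In this and the next two sections, $E$ is a fixed $\Sk$-invariant prime divisor over $M$, and $A=A(E)$.

\begin{lemma}\label{center}
The center of $E$ meets $M^\circ$.
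\end{lemma}

\begin{proof}
The complement of $M^\circ$ is the union of the closed sets $Z_I=\pi(X^{ss}\cap\{[I]=0\})$, which are permuted transitively by $\Sk$.
The center is irreducible and invariant.
If it missed $M^\circ$, it would lie in one of the $Z_I$ and hence in all of them.
But a good quotient preserves intersections of closed invariant sets, and the configurations in $X^{ss}$ have rank $r$.
So $\bigcap_IZ_I=\emptyset$.
\end{proof}

We may therefore pull $E$ back to $X^\circ\cong G\times M^\circ$, and then to the matrices representing points of $X^\circ$.
Both maps are smooth with connected fibers.
We obtain a divisorial valuation $v$ on $R$ with the same log discrepancy $A$.
It is invariant under $\GL_r(\C)$, under $\Sk$ and under rescaling of the rows, and it agrees with $\ord_E$ on $H^0(M,-qK_M)$.
In particular, the ideals
\begin{equation*}
\fa_q=\{f\in R: v(f)\geq qA\},\qquad q\geq1,
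\end{equation*}
are non-zero, multigraded and $\Sk$-invariant, and $\fa_q\fa_{q'}\subseteq\fa_{q+q'}$.

The next lemma is in essence the easy case of a theorem of Gamas \cite{Gam}.

\begin{lemma}\label{multilinear}
No non-zero multilinear form $f$ has $v(f)>0$.
\end{lemma}

\begin{proof}
The multilinear forms with $v(f)>0$ form a submodule of $R_\one$ for $\GL_r(\C)\times\Sk$.
By Schur--Weyl duality, $R_\one$ is a sum of pairwise non-isomorphic irreducible modules, one for each partition of $k$ with at most $r$ parts.
The summand of a partition contains the highest weight vector
\begin{equation*}
f=\prod_C\det\,(x_{ia})_{i\in C,\ 1\leq a\leq|C|},
\end{equation*}
where $C$ runs through the columns of a standard tableau of that shape.
If the submodule were non-zero, one such $f$ would thus vanish on the center of $v$.
By Lemma~\ref{center}, this center contains all matrices $PB$, $B\in\GL_r(\C)$, for some $P$ in general position.
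The rows of $P$ indexed by $C$ are linearly independent, so no factor of $f$ vanishes at $PB$ for general $B$.
This is a contradiction.
\end{proof}

We now pass to monomial ideals.
Fix a term order with $x_{i1}>\dots>x_{ir}$ for every $i$.
Make a very general linear change of coordinates in each of the $k$ rows separately; this affects neither the grading nor the statement of Lemma~\ref{multilinear}.
Then each initial ideal $\fb_q=\ini(\fa_q)$ is the multigraded generic initial ideal of $\fa_q$, and so it is strongly stable in each row (see \cite[Section~15.9]{Eis}, and \cite{CDG} for the multigraded version).
That is, a monomial of $\fb_q$ remains in $\fb_q$ when a factor $x_{i,a+1}$ is replaced by $x_{ia}$.

Let $\Newt(\fb_q)$ be the convex hull of the exponents of the monomials in $\fb_q$, and let
\begin{equation*}
\cP=\mbox{closure of }\ \bigcup_{q\geq1}\tfrac1q\Newt(\fb_q)\ \subseteq\ \R_{\geq0}^{k\times r}.
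\end{equation*}
Since $\fb_q\fb_{q'}\subseteq\fb_{q+q'}$, the union is directed by divisibility and $\cP$ is convex.
A point of $\cP$ remains in $\cP$ under each of two operations:
\begin{enumerate}[label=(\roman*)]
\item increasing an entry;
\item moving any part of the entry $(i,a+1)$ to the entry $(i,a)$.
\end{enumerate}
For (ii), note that moving the whole entry is a linear map which preserves every $\Newt(\fb_q)$, and use convexity.

\begin{proposition}\label{forbidden}
The matrix $z$ all of whose rows are $(2,1,\dots,1)$ is not an interior point of $\cP$.
\end{proposition}

\begin{proof}
We use multiplier ideals on the affine space of matrices \cite[Chapter~9]{Laz}.
First, for any non-zero ideal $\fa\subseteq R$ and any $c>0$,
\begin{equation}\label{degeneration}
\cJ\bigl(\ini(\fa)^c\bigr)\subseteq\ini\bigl(\cJ(\fa^c)\bigr).
\end{equation}
Indeed, choose a weight vector which induces the initial ideals of both $\fa$ and $\cJ(\fa^c)$.
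Let $\tilde\fa,\tilde\cJ\subseteq R[\tau]$ be the corresponding flat families, with the initial ideals as fibers at $\tau=0$.
Over $\tau\neq0$ they arise from constant families by the same automorphism, so $\cJ(\tilde\fa^c)$ and $\tilde\cJ$ agree there.
As $\tilde\cJ$ is saturated with respect to $\tau$, we have $\cJ(\tilde\fa^c)\subseteq\tilde\cJ$.
The restriction theorem \cite[Theorem~9.5.1]{Laz} says that $\cJ(\ini(\fa)^c)$ is contained in the restriction of $\cJ(\tilde\fa^c)$ to $\tau=0$.
This proves \eqref{degeneration}.

Suppose that $z$ is interior to $\cP$.
Then it is interior to $\frac1q\Newt(\fb_q)$ for some $q$.
By Howald's theorem \cite{How}, a monomial lies in $\cJ(\fb_q^{1/q})$ if its exponent, with every entry increased by one, is interior to this polyhedron.
Hence $x_{11}x_{21}\cdots x_{k1}\in\cJ(\fb_q^{1/q})$.
By \eqref{degeneration}, the multigraded ideal $\cJ(\fa_q^{1/q})$ contains a non-zero multilinear form $f$.
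The definition of the multiplier ideal gives
\begin{equation*}
v(f)>\tfrac1q\,v(\fa_q)-A\geq0,
\end{equation*}
contrary to Lemma~\ref{multilinear}.
\end{proof}

\begin{corollary}\label{partial}
For every $b\in\cP$ there are a row $i$ and an index $j\in\{1,\dots,r\}$ such that $b_{i1}+\dots+b_{ij}\geq j+1$.
\end{corollary}

\begin{proof}
Otherwise there is a $\lambda\in(0,1)$ with $b_{i1}+\dots+b_{ij}\leq\lambda(j+1)$ for all $i$ and $j$.
In each row, increase the last entry until the row sum is $\lambda(r+1)$.
Then, for $a=r-1,\dots,1$ in turn, move the non-negative amount $\lambda(a+1)-(b_{i1}+\dots+b_{ia})$ from position $a+1$ to position $a$.
This leaves $\lambda$ in position $a+1$, and the process ends at $\lambda z$.
So $\lambda z\in\cP$.
All entries of $z-\lambda z$ are positive, so $z$ is an interior point by (i).
\end{proof}

\begin{example}\label{line}
For $d=1$ this already shows that $S(E)<A$.
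Let $f$ be a non-zero section of $-qK_M$, so $f\in R_{2q\one}$, and let $t=v(f)>0$.
Then $f^A\in\fa_t$, which gives a point of $\cP$ with all row sums equal to $2qA/t$.
By Corollary~\ref{partial}, $t\leq qA$.
Hence $\theta_E$ vanishes beyond $A$.
Being continuous and at most $1$, it has integral less than $A$.
\end{example}

\section{Volumes in configuration space}\label{volumes}

For $m\in\R^k$, let $\cP(m)$ be the set of points of $\cP$ with row sums $m_1,\dots,m_k$.
Let $V(m)$ be its $N$-dimensional volume, normalized by the lattice of integer matrices with vanishing row sums.
Comparison with a product of simplices gives
\begin{equation}\label{trivial}
V(\ell\one)\leq\frac{\ell^N}{(d!)^k}\qquad\mbox{for }\ell>0 .
\end{equation}
Let $\Omega\subseteq\R^k$ be the open convex set of all $m$ for which $\cP(m)$ meets the interior of $\cP$.
By (i), if $\cP(m)\neq\emptyset$ and $m'_i>m_i$ for all $i$, then $m'\in\Omega$.

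The set $\cP$ need not be symmetric in the rows, since the term order is not.
The next lemma shows that the volumes of its slices nevertheless are.

\begin{lemma}\label{symmetric}
The set $\Omega$ is $\Sk$-invariant, and $\log V$ is concave and $\Sk$-invariant on $\Omega$.
For rational $m\in\Omega$,
\begin{equation}\label{hilbert}
V(m)=\lim_q q^{-N}\dim(\fa_q\cap R_{qm}),
\end{equation}
where $q$ runs through the positive integers with $qm\in\Z^k$.
\end{lemma}

\begin{proof}
The dimension in \eqref{hilbert} is the number of monomials of degree $qm$ in $\fb_q$.
Their exponents are lattice points of $q\cP(m)$.
Conversely, the pairs $(\alpha,q)$ with $x^\alpha\in\fb_q$ form a semigroup which generates $\Z^{kr+1}$.
By \cite[Theorem~1.6]{KK}, if $C$ is a compact subset of the interior of $\cP$ and $q$ is large, then every lattice point of $qC$ is such an exponent.
For $m\in\Omega$ the relative interior of $\cP(m)$ lies in the interior of $\cP$, so \eqref{hilbert} follows.

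The Brunn--Minkowski inequality shows that $\log V$ is concave, hence continuous, on $\Omega$.
The set $\Omega$ is the interior of the closure of the set of rational $m$ with $\fa_q\cap R_{qm}\neq0$ for some $q$.
So the invariance of $\Omega$ and of $V$ follows from that of the ideals $\fa_q$.
\end{proof}

If no condition were imposed, the logarithmic derivative of $V(\ell\one)$ would be $kd/\ell$.
We show that it is larger by an amount proportional to $k$ in the interval $(r,r+1)$.

\begin{proposition}\label{growth}
Let $r<\ell_0<r+1$ and $\ell_0\one\in\Omega$. Then
\begin{equation*}
\log V\bigl((r+1)\one\bigr)-\log V(\ell_0\one)\geq kr^2\Bigl(\frac1{\ell_0}-\frac1{r+1}\Bigr).
\end{equation*}
\end{proposition}

\begin{proof}
The idea is that the barycenter of a slice has an unbalanced row by Corollary~\ref{partial}.
Raising the degree in that row then increases the volume quickly, and by symmetry the same must be true of every row.

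Put $\Lambda(\ell)=\log V(\ell\one)$, and let $\Lambda'$ be the right derivative of this concave function.
Fix $\ell\in[\ell_0,r+1)$ and put $\kappa=\ell\Lambda'(\ell)/k$.
It suffices to prove that $\kappa\geq r^2/\ell$, since we can then integrate $\Lambda'(\ell)\geq kr^2/\ell^2$.

Let $b$ be the barycenter of $\cP(\ell\one)$, and choose $i$ and $j$ with $b_{i1}+\dots+b_{ij}\geq j+1$.
As the row sum is $\ell<r+1$, we have $j\leq d$.
For $\lambda>1$, let $m_\lambda$ be obtained from $\ell\one$ by replacing the $i$-th entry with $\lambda\ell$.
Averaging $m_\lambda$ over $\Sk$ and using Lemma~\ref{symmetric}, we get
\begin{equation}\label{upper}
\log V(m_\lambda)\leq\Lambda\bigl(\ell+(\lambda-1)\ell/k\bigr)\leq\Lambda(\ell)+(\lambda-1)\kappa .
\end{equation}

For a lower bound, let $y\in\cP(\ell\one)$ and put $u(y)=(y_{i,j+1}+\dots+y_{ir})/\ell\in[0,1]$.
Replace the $i$-th row of $y$ by
\begin{equation*}
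\frac{\lambda}{1+(\lambda-1)u(y)}\,\bigl(y_{i1},\dots,y_{ij},\lambda y_{i,j+1},\dots,\lambda y_{ir}\bigr).
\end{equation*}
No entry decreases, and the new row sum is $\lambda\ell$.
So this defines a map from $\cP(\ell\one)$ to $\cP(m_\lambda)$.
In the $i$-th row it is a projective automorphism of a $d$-dimensional simplex followed by a dilation by $\lambda$.
It is therefore injective, with Jacobian
\begin{equation*}
\lambda^d\cdot\frac{\lambda^{r-j}}{\bigl(1+(\lambda-1)u(y)\bigr)^r}.
\end{equation*}
Since $u$ is linear, Jensen's inequality yields
\begin{equation}\label{lower}
\log V(m_\lambda)\geq\Lambda(\ell)+(d+r-j)\log\lambda-r\log\bigl(1+(\lambda-1)u(b)\bigr).
\end{equation}

Compare \eqref{upper} and \eqref{lower} to first order at $\lambda=1$.
Using $u(b)\leq1-(j+1)/\ell$, and then $j\leq d$ and $r\leq\ell$, we obtain
\begin{equation*}
\kappa\geq d+r-j-ru(b)\geq d-j+\frac{r(j+1)}{\ell}\geq\frac{r(d-j)+r(j+1)}{\ell}=\frac{r^2}{\ell}.\qedhere
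\end{equation*}
\end{proof}

\section{Passing to shape space}\label{quotient}

Proposition~\ref{growth} concerns all polynomials, whereas $\theta_E$ counts only invariant ones.
To compare the two we need to know that $M$ is not too small.
This is where Tyler standardization enters.
Assume $k\geq g$ and put
\begin{equation*}
\beta=\prod_{j=0}^{g-1}\Bigl(1-\frac jk\Bigr).
\end{equation*}

\begin{lemma}\label{orbit}
There is an orbit in $X^\circ$ whose closure has a degree $\delta$ with respect to $H$ satisfying
\begin{equation*}
\frac{\delta}{g!}\cdot\frac{(-K_M)^n}{n!}\geq\frac{\beta\,r^n}{(d!)^k}.
\end{equation*}
\end{lemma}

\begin{proof}
Define a function $J$ on $X^\circ$ by
\begin{equation}\label{jacobian}
\frac{\omega^g}{g!}\wedge\frac{\pi^*\omega_T^n}{n!}=J\,\frac{\omega^N}{N!}.
\end{equation}
It is the squared modulus of the determinant of $d\pi$ on the orthogonal complement of the orbit.
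In particular, $J=1$ at standardized configurations.
We first show that the mean of $J$ with respect to $\omega^N$ is at least $\beta$.

Let $\xi_1,\dots,\xi_g$ be an orthonormal basis of $\mathfrak{sl}_r(\C)$, and let $Q(p)$ be the Gram matrix of the corresponding holomorphic vector fields at $p\in X$.
Then $Q(p)=\sum_iQ_1(p_i)$, where $Q_1$ is the analogous matrix for a single landmark.
By unitary invariance the trace of $Q_1$ is a constant, say $gc$.
By Schur's lemma the mean of $Q_1$ over $\CP^d$ is $c\,\mathbf I_g$.
The inequality of arithmetic and geometric means gives
\begin{equation}\label{detupper}
\det Q(p)\leq(kc)^g\qquad\mbox{for all }p\in X.
\end{equation}
Next, expand $\det Q(p)$ into the mixed discriminants of $Q_1(p_{i_1}),\dots,Q_1(p_{i_g})$.
These are non-negative, as the matrices are positive semidefinite.
The landmarks are independent under the normalized measure $\omega^N$, so each term with distinct indices has mean $c^g$.
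Hence
\begin{equation}\label{detmean}
\mathbf E\det Q\geq k(k-1)\cdots(k-g+1)\,c^g=\beta\,(kc)^g .
\end{equation}

Now fix $p\in X^\circ$ and a standardized configuration $p^0$ in its orbit.
Let $\eta\in\bigwedge^nT_{\pi(p)}M$ have norm one, and let $\tilde\eta$ be any lift of $\eta$ along the orbit.
Then $s=\xi_1\wedge\dots\wedge\xi_g\wedge\tilde\eta$ is a section of $-K_X$ along the orbit.
It does not depend on the lift, it is $G$-invariant, and $|s|^2=\det Q/J$.
The metric on $-K_X=rH$ induced by $\omega$ is a constant multiple of the Fubini--Study metric.
So if $P$ represents $p^0$ and $B\in\SL_r(\C)$, the norm of $s$ at $PB$ is a constant times $\prod_i|P_{i\cdot}B|^{-r}$.
By \eqref{KN} it is largest at $p^0$.
Together with \eqref{detupper} this gives
\begin{equation*}
\frac{\det Q(p)}{J(p)}\leq\det Q(p^0)\leq(kc)^g .
\end{equation*}
By \eqref{detmean}, $\mathbf EJ\geq\beta$.

We have $\int_X\omega^N/N!=(d!)^{-k}$, so the integral of \eqref{jacobian} over $X^\circ$ is at least $\beta(d!)^{-k}$.
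The integral of $\omega^g$ over an orbit is the degree of its closure.
By Fubini's theorem, it remains only to see that
\begin{equation*}
\int_{M^\circ}(r\omega_T)^n\leq(-K_M)^n .
\end{equation*}
Recall that $r\omega_T$ is the curvature form of a metric on $-K_M$ over $M^s$.
Its local weights are plurisubharmonic, so they extend across $M\setminus M^s$, because $M$ is normal and this set has codimension at least two \cite{GR}.
On a resolution of $M$ we obtain a closed positive current in the pull-back of $c_1(-K_M)$.
The top power of its absolutely continuous part has mass at most the volume of this class \cite[Theorem~1.2]{Bck}, which is $(-K_M)^n$.
\end{proof}

\begin{proposition}\label{transfer}
Suppose that $k\geq g$ and $\theta_E(A)>0$.
Then, for every rational $\varepsilon>0$, we have $(r+\varepsilon)\one\in\Omega$ and
\begin{equation*}
V\bigl((r+\varepsilon)\one\bigr)\geq\theta_E(A)\,\frac{\beta\,r^n\varepsilon^g}{(d!)^k}.
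\end{equation*}
\end{proposition}

\begin{proof}
Let $W_q=\fa_q\cap R_{qr\one}^{\SL_r}$.
By Proposition~\ref{Fano} and the definition of $\theta_E$,
\begin{equation*}
\dim W_q=\theta_E(A)\,\frac{(-K_M)^n}{n!}\,q^n+o(q^n).
\end{equation*}
In particular $\cP(r\one)\neq\emptyset$, so $(r+\varepsilon)\one\in\Omega$.

Let $q\varepsilon$ be an integer and consider the orbit from Lemma~\ref{orbit}.
By the Hilbert polynomial of its closure, there are
\begin{equation*}
h=\frac{\delta}{g!}(q\varepsilon)^g+O(q^{g-1})
\end{equation*}
forms $\sigma_1,\dots,\sigma_h\in R_{q\varepsilon\one}$ which are linearly independent on this orbit.
This means that $\det(\sigma_j(PB_l))_{j,l}\neq0$ for a matrix $P$ representing a point of the orbit and suitable $B_1,\dots,B_h\in\SL_r(\C)$.
The determinant is then non-zero for general $P$ as well.

Suppose that $\sum_jf_j\sigma_j=0$ with $f_j\in W_q$.
By invariance, $\sum_jf_j(P)\sigma_j(PB_l)=0$ for all $l$ and all $P$.
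So every $f_j$ vanishes at a general $P$ and is zero.
Hence the spaces $W_q\sigma_j$ form a direct sum inside $\fa_q\cap R_{q(r+\varepsilon)\one}$, which thus has dimension at least $h\dim W_q$.
Divide by $q^N=q^{g+n}$ and apply \eqref{hilbert} and Lemma~\ref{orbit}.
\end{proof}

\section{The canonical metric}\label{metric}

For fixed $d$ and $\varepsilon$ of order $1/k$, Proposition~\ref{growth} gains a factor exponential in $k$, while Proposition~\ref{transfer} loses a factor of order $k^g$.
It remains to determine when the first outweighs the second.

\begin{proposition}\label{beta}
Let $d\geq2$ and $k\geq10\,r^3\log r$.
Then $S(E)<A(E)$ for every $\Sk$-invariant prime divisor $E$ over $M$.
\end{proposition}

\begin{proof}
Suppose that $S(E)\geq A=A(E)$.
We first show that $\theta_E(A)\geq1/e$, which is a form of Gr\"unbaum's inequality.
Let $T$ be a random variable with survival function $\theta_E$.
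Its mean is $S(E)$, and $\theta_E(T)$ is uniformly distributed on $[0,1]$ because $\theta_E$ is continuous.
By monotonicity, log-concavity and Jensen's inequality,
\begin{equation*}
\log\theta_E(A)\geq\log\theta_E(S(E))\geq\mathbf E\log\theta_E(T)=-1 .
\end{equation*}

Since $r\geq3$, we have $k\geq30g$.
Put $\varepsilon=g/k<1$.
Proposition~\ref{growth} with $\ell_0=r+\varepsilon$, Proposition~\ref{transfer} and \eqref{trivial} give
\begin{align*}
kr^2\Bigl(\frac1{r+\varepsilon}-\frac1{r+1}\Bigr)
&\leq\log\frac{e\,(r+1)^N}{\beta\,r^n\varepsilon^g}\\
&=k(r-1)\log\Bigl(1+\frac1r\Bigr)+g\log\frac{rk}{g}+1-\log\beta .
\end{align*}
As $r^2/(r+\varepsilon)\geq r-\varepsilon$, the left-hand side is at least $kr/(r+1)-g$.
The trapezoidal rule gives $\log(1+\frac1r)\leq\frac12(\frac1r+\frac1{r+1})$, so that
\begin{equation*}
\frac r{r+1}-(r-1)\log\Bigl(1+\frac1r\Bigr)\geq\frac1{2r}.
\end{equation*}
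We conclude that
\begin{equation}\label{final}
\frac k{2r}\leq g\log\frac{rk}{g}+g+1-\log\beta .
\end{equation}

Now $g\geq8$ and $-\log\beta\leq g^2/(2(k-g))\leq g/58$, whence $1-\log\beta<0.15\,g$.
With $y=rk/g$, inequality \eqref{final} becomes
\begin{equation*}
\frac{y}{2r^2}-\log y<1.15 .
\end{equation*}
The left-hand side is increasing for $y\geq2r^2$.
If $r=3$, then $k\geq297$ and $y>111$, so it exceeds $1.4$.
If $r\geq4$, then $y\geq10\,r^2\log r$, so it is at least $3\log r-\log\log r-\log10>1.5$.
In both cases we have a contradiction.
\end{proof}

Recall that \emph{Gale duality} replaces the column space of a configuration by its annihilator in $\C^k$.
It induces an isomorphism $M_d^k\cong M_{k-d-2}^k$ which is defined over $\R$ and exchanges $r$ with $k-r$ \cite[Chapter~III]{DO}.

\begin{theorem}\label{main}
Let $d\geq1$, $k\geq d+3$, $(d,k)\neq(1,4)$ and $r_0=\min\{d+1,k-d-1\}$.
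Suppose that $r_0=2$ or $k\geq10\,r_0^3\log r_0$. Then:
\begin{enumerate}[label=(\roman*)]
\item $M_d^k$ is K-stable and has exactly one K\"ahler--Einstein metric $\omega_{KE}$ with $\Ric\omega_{KE}=\omega_{KE}$;
\item $\omega_{KE}$ restricts to a real analytic Riemannian metric on $\Ty_d^k$, and $\Ty_d^k$ is totally geodesic in $M^s$;
\item relabelings and Gale duality are isometries for these metrics;
\item if $k$ and $d+1$ are relatively prime, then $M_d^k$ is smooth and $\Ty_d^k$ is a compact, hence complete, Riemannian manifold.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i) we may assume by Gale duality that $r_0=r$.
By Proposition~\ref{Fano}, Theorem~\ref{criterion} applies to $M$ with the action of $\Sk$.
Its hypothesis on invariant divisors was verified in Example~\ref{line} for $r=2$ and in Proposition~\ref{beta} for $r\geq3$.

On $M^s$, the local potentials of $\omega_{KE}$ are smooth solutions of an analytic elliptic equation, so they are real analytic.
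By uniqueness, every holomorphic or antiholomorphic isomorphism between the varieties in question is an isometry.
This gives (iii).
It also shows that complex conjugation is an isometric involution of $M^s$.
Its fixed locus is therefore totally geodesic, and it is $\Ty_d^k$ by Lemma~\ref{real}.
This proves (ii).

If $k$ and $r$ are relatively prime, then $jk/r$ is not an integer for $1\leq j\leq d$.
So $X^s=X^{ss}$ and $M^s=M$, and (iv) follows.
\end{proof}

\section{Discussion}

We asked whether projective shapes have a metric which is singled out by the same equation as the metrics for planar similarity shapes and affine shapes.
Under condition \eqref{range} the answer is yes.
In particular, for every $d$ the moduli space of $k$ ordered points in $\CP^d$ is K\"ahler--Einstein for all but finitely many $k$, including those $k$ for which it is singular.

Two of the requirements which \cite{HKK} place on a shape space also serve as tools in the proof.
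Invariance under relabeling forces a possible obstruction into general position and spreads it evenly over the landmarks.
Tyler standardization bounds the volume lost in passing from configurations to shapes.

We have not settled all pairs $(d,k)$.
The restriction comes from comparing the gain $k/(2r)$ with the loss $g\log(rk/g)$ in \eqref{final}.
Nothing in the proof suggests that it is necessary, and we expect $M_d^k$ to be K-stable for all $(d,k)\neq(1,4)$.
Configurations with $k$ comparable to $2d$ seem to need a different idea, as then the group has dimension comparable to that of the shape space.

Finally, the metric is characterized by an equation and not given by a formula, and we make no claim about its completeness on $\Ty_d^k$ when $k$ and $d+1$ have a common divisor.
For statistical use it would be valuable to know how closely it is approximated by the explicit metric of \cite{HKK} as $k$ grows.

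\end{document}
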